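# Near-Linear Reachability for Multi-Agent Path Finding on Strongly Connected Bridgeless Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In lifelong Multi-Agent Path Finding (MAPF), an agent must visit its goal but need not stay there. Priority Inheritance with Backtracking (PIBT) guarantees these visits within $\mathit{diam}(G)\cdot|A|$ timesteps, for any set $A$ of agents on a strongly connected digraph $G$ in which every arc lies on a cycle of length at least three.

We show that this product can be replaced by a sum, up to a polylogarithmic factor. Suppose that $G$ is strongly connected and its underlying undirected graph has no bridge. If the goals are distinct, all agents can visit them within $O(m\log^4 m)$ timesteps, where $m=|A|+\mathit{diam}(G)$. If goals may coincide, $O(|V|\log^4|V|)$ timesteps suffice. Both bounds hold even when every vertex is occupied and every lane is one-way. The plans use synchronous rotations and are computed by a centralized deterministic algorithm in polynomial time. The bounds are worst-case optimal up to the logarithmic factors, and the graph condition is necessary at full occupancy.

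## 1 Introduction

A warehouse robot receives a new destination as soon as it reaches the previous one. Okumura, Machida, Défago and Tamura [1] identified the guarantee that such systems need and called it *reachability*: every agent visits its goal, though not necessarily at the same time as the others. Their algorithm, PIBT, provides it at any density, on directed as well as undirected graphs, under a mild condition on cycles.

Their proof serves one agent at a time and gives the bound $\mathit{diam}(G)\cdot|A|$. It therefore promises only one goal per $\mathit{diam}(G)$ timesteps, however large the fleet is. This leaves a basic question: can a crowded network force its agents to be served essentially one after another?

The question is hardest on one-way networks. Fast algorithms for dense undirected instances typically exchange a few agents and then reverse the auxiliary moves. On a directed cycle of length $\ell$, reversing one rotation takes $\ell-1$ further rotations. Moreover, one wrong turn can cost an agent all its progress.

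We show that the answer is nevertheless no. For strongly connected digraphs whose underlying graph has no bridge, the contributions are as follows.

1. All agents can visit distinct goals within $O(m\log^4m)$ timesteps, where $m=|A|+\mathit{diam}(G)$. They can visit arbitrary goals within $O(|V|\log^4|V|)$ timesteps (Theorems 1 and 2).
2. The same bounds hold for the waiting time of each goal when goals arrive online (Corollary 1). In particular, a fully occupied network whose agents always have goals can complete $\Omega(1/\log^4|V|)$ goals per timestep, whatever its diameter.
3. The bounds are worst-case optimal up to the logarithmic factors, whereas PIBT can take $\Theta(\mathit{diam}(G)\cdot|A|)$ timesteps (Section 5).

These are worst-case guarantees, not approximation ratios for individual instances. The algorithm is centralized, and we make no claim about its practical speed.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 presents and analyzes the algorithm. Section 5 gives the lower bounds, and Section 6 concludes.

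## 2 Related Work

### 2.1 Reachability

Besides [1], the objective of visiting goals has been studied as transient MAPF [3]. It also underlies Multi-Agent Pickup and Delivery (MAPD) [2]. For undirected graphs with bridges, Di Nezza et al. [4] and Agarwal [5] determine how many empty vertices make reachability possible. Their guarantees also serve agents one at a time. Zhang et al. [6] optimize lane directions for lifelong MAPF empirically. For general digraphs at full occupancy, we know of no published subquadratic bound on the time needed for reachability.

### 2.2 Conventional MAPF

When agents must occupy their goals simultaneously, solvable fully occupied undirected instances need $O(|V|^2)$ timesteps [7]. This is tight even on a cycle with one chord [8, 9], so our bounds cannot extend to that objective. Linear or better bounds are known for rectangular grids [10] and for 3-connected planar cubic graphs and random cubic graphs [9]. For directed graphs, Botea et al. [11] treat the strongly biconnected case with empty vertices. Nebel [12] proves that solvable instances on strongly connected digraphs have plans of polynomial length.

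### 2.3 Borrowed Techniques

Following requests until they close a cycle is the idea behind top trading cycles [13], and it resembles priority inheritance [1]. Lemma 3 is Kao's cycle separator theorem [14]. Lemma 6 adds a size bound to the orientation theorem of Boesch and Tindell [15]. We also use heavy paths [16] and staggered departures as in unlabeled MAPF [17].

## 3 Problem Definition

### 3.1 Reachability

Let $G=(V,E)$ be a simple strongly connected digraph with $|V|\ge3$ and diameter $D$. Opposite arcs are allowed, so undirected graphs are included. The agents of $A$ start at distinct vertices, and each has a goal.

In a timestep, each agent waits or traverses an arc. Two agents may neither occupy the same vertex nor exchange vertices. As in [1], an agent may enter a vertex that is being vacated. A plan *serves* an agent if the agent is on its goal at some time.

An *edge* is an unordered pair of adjacent vertices. We call $G$ *bridgeless* if the undirected graph formed by its edges has no bridge. The cycle condition of [1] implies this property.

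### 3.2 Other Notation

Logarithms are binary, and paths and cycles are directed and simple. For vertices on a path $P$, we write $x<y$ if $x$ comes first, and $P[x,y]$ for the subpath between them. We identify paths with their vertex sets when convenient.

A vertex set is *strong* if it induces a strongly connected graph. The *components* of a set are its maximal strong subsets. We often use the following fact.

> $(*)$ If $Y$ is a component of $X$, no vertex of $X-Y$ both reaches $Y$ and is reached from $Y$ within $X$.

A digraph is *oriented* if it has no opposite arcs. In Sections 4.1–4.4, the graph is oriented and strongly connected, and every vertex holds a *token*. A *rotation* advances all tokens on a cycle by one arc. A *round* is a set of vertex-disjoint rotations. Since all cycles have length at least three, a round is a legal timestep, even if some tokens represent empty vertices.

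## 4 Hub-and-Store Routing

### 4.1 Concept

Suppose every token requests the next vertex on its route. The requests always contain a cycle, and rotating it sends no token the wrong way. If some set of arcs meets every cycle, and each route uses few of those arcs, then few rotations are needed in total. We construct a subgraph with this property, the *hub*.

The hub need not cover the graph, because a long chain of overlapping cycles has no such set of arcs. In such a region, many cycles must rotate in parallel. We turn these regions into *stores*. A store releases its original tokens at a high rate and retains the tokens whose targets it contains. Those tokens are then served recursively.

### 4.2 Building Blocks

#### 4.2.1 Flushing

Let $Y$ be a strong set with an *entry* $u$ and an *exit* $w$, possibly equal. A *push* of $Y$ advances the tokens on some $u$–$w$ path in $Y$. The token on $w$ leaves, and a token from outside enters $u$.

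**Lemma 1.** *There is a sequence of $O(|Y|\log^2(2|Y|))$ pushes and rounds inside $Y$, with at most $4|Y|$ pushes, after which $Y$ contains only tokens that entered during the sequence. It can be computed in polynomial time.*

*Proof.* A *batch* is a sequence of operations in which nonconsecutive operations are vertex-disjoint. Its first operation, the *head*, is a push or a rotation, and the others are rotations. Each consecutive pair has a *link* that specifies which of the two is executed first. Disjoint operations commute, so all orders that respect the links have the same effect.

We recursively construct a list of batches for a strong set $S$ with entry $u$ and exit $w$.

**Stages.** Fix a $u$–$w$ path $O$ in $S$, and call a push along $O$ *plain*. Let $S_1,\dots,S_q$ be the components of $S-O$. Let $x_i$ be the first vertex of $O$ that has a path to $S_i$ with all other vertices in $S-O$.

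If $S_i$ reaches $S_j$ within $S-O$, then $x_j\le x_i$. We can therefore number the components in a topological order with $x_1\ge x_2\ge\cdots$.

Choose a path $F_i$ from $x_i$ to $S_i$ and a path $J_i$ from $S_i$ to some $y_i\in O$, both with inner vertices in $S-O-S_i$. The inner vertices of $F_i$ lie in earlier components, and those of $J_i$ lie in later ones. The ends of these paths in $S_i$ are the entry and exit of $S_i$.

The list for $S$ consists of stages $1,\dots,q$, followed by $|O|$ plain pushes. Stage $i$ copies the list for $S_i$ and replaces each push, along a path $P$ say, as follows.

- If $x_i<y_i$, the stage is *forward*, and we push along $O[u,x_i]\,F_i\,P\,J_i\,O[y_i,w]$.
- If $y_i\le x_i$, the stage is *backward*, and we rotate $O[y_i,x_i]\,F_i\,P\,J_i$.

A token on $O$ is *fresh* if it entered at $u$ during the list for $S$ and has stayed on $O$ since. Otherwise it is *stale*. We add plain pushes so that only fresh tokens leave $O$ along $F_i$. Unless stated otherwise, a plain push is a batch by itself.

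Call a stage *heavy* if it is backward and $|S_i|>|S|/2$. In any other stage, before each batch whose head was replaced, perform plain pushes until $x_i$ holds a fresh token. Call these *clearing* pushes.

A heavy stage begins and ends with $|O|$ plain pushes. In between, each batch whose head was replaced receives one plain push as its new head. The result is still a batch, because the replaced head has the same vertices in $S_i$ as before and $O$ avoids $S_i$.

It remains to orient the new links. Let $\ell$ be the number of vertices of $O[y_i,x_i]$. The operations on this segment come in pairs, each consisting of a plain push and a rotation. The token inserted at $y_i$ by operation $s$ is removed from $x_i$ by operation $s+\ell$.

Choose a bit $\xi_S$ that determines the order of the first pair. If $\ell$ is odd, use this order throughout. If $\ell$ is even, reverse the order after every $\ell/2$ pairs. In both cases, operations $s$ and $s+\ell$ have different types. Hence every rotation removes a token that was inserted by a plain push or was present after the opening pushes. That token is fresh.

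**Correctness.** By induction on $i$, after stage $i$ the sets $S_1,\dots,S_i$ contain only tokens that entered during the list for $S$. Indeed, during stage $i$ their union receives only fresh tokens, and the list for $S_i$ expels the previous contents of $S_i$ through $J_i$. The final pushes replace the contents of $O$.

**Counting.** Let $M(S)$ and $b(S)$ be the numbers of pushes and batches. A clearing push moves a stale token past $x_i$. Stale tokens move only forward on $O$, and the $x_i$ are nonincreasing, so each stale token causes at most one clearing push.

Tokens delivered to $O$ by a forward stage arrive beyond $x_i$, and a heavy stage leaves no stale token. Thus there are at most $|O|+\sum M(S_i)$ clearing pushes, where the sum is over backward stages that are not heavy. Each remaining stage contributes one push per push of $S_i$. There are at most $3|O|$ other pushes. Hence
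$$M(S)\le4|O|+\sum_iM(S_i),$$
which gives $M(S)\le4|S|$. Similarly,
$$b(S)\le4|O|+\sum_i b(S_i)+\sum_{|S_i|\le|S|/2}4|S_i|,$$
which gives $b(S)\le4|S|(1+\log|S|)$.

**Parallel execution.** The bits affect only the orientations of links, not the operations in the list, because a heavy stage ends with $O$ entirely fresh. The links of one batch come from distinct sets $S$. If the bits are independent and uniform, then $h$ given consecutive links all point the same way with probability $2^{1-h}$.

There are at most $|Y|\,b(Y)$ links. For some $h=O(\log(2|Y|))$, the expected number of such runs is therefore below one. The method of conditional expectations finds bits for which there is none.

Within a batch, give each operation the length of the longest directed run of links ending at it. Operations with equal values are nonconsecutive, hence disjoint. Execute the values in increasing order, performing the push separately if there is one. Each batch then takes $O(\log(2|Y|))$ steps. ∎

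#### 4.2.2 Stores

A *store* consists of a *core* $Z$, an *access path* and an *exit path*. These are disjoint, and the two paths may be empty.

The core consists of a strong set $Y$ and a path $R$ that leaves $Y$ and returns to it. The ends of $R$ may coincide, and its inner vertices lie outside $Y$. The first vertex of $R$ is the exit of $Y$, and its last vertex is the entry. Together with an entry–exit path of $Y$, it forms a cycle, the *ring*.

Two inner vertices $\alpha,\beta$ of $R$, possibly equal, are the *gates*. The access path leads to $\alpha$, and the exit path leads away from $\beta$. A store has two operations.

- A *spin* rotates the ring.
- A *passage* advances the tokens along the access path, the ring from $\alpha$ to $\beta$, and the exit path. It takes in one token and emits one.

An operation that goes through $Y$ is a push of $Y$. We run the sequence of Lemma 1 cyclically: before such an operation, we perform the rounds that precede the next push, and we route the ring along the path of that push.

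**Lemma 2.** *At any point of this cyclic sequence, color the tokens of $Z$ red or blue, and color blue all tokens that enter $Z$ later. Suppose that spins occur only when $\beta$ holds a blue token, and passages only when it holds a red one. While a red token remains in $Z$, at most $|Z|$ passages and $10|Z|$ spins occur. Together with the rounds inside $Y$, they take $O(|Z|\log^2|Z|)$ steps.*

*Proof.* Each passage removes a red token, and no red token continues along the ring past $\beta$. After $|Z|$ spins, the part of the ring strictly between $\beta$ and $Y$ is blue, so only blue tokens enter $Y$ from then on. The next $8|Y|$ spins span all pushes of a complete run of Lemma 1, which makes $Y$ blue. Another $|Z|$ spins clear the rest.

A run of Lemma 1 has at least $|Y|$ pushes. These operations therefore meet $O(|Z|/|Y|)$ runs, which gives the time bound. ∎

#### 4.2.3 The Hub

Let the graph have $n$ vertices.

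**Lemma 3 (Kao [14]).** *In polynomial time, one can find a cycle $C$ such that every component of $V-C$ has at most $n/2$ vertices.*

*Proof.* Call a component *large* if it has more than $n/2$ vertices. Starting from one vertex, grow a path $P$ whose last vertex $z$ lies in a large component $L$ of $V-(P-z)$. If $V-P$ has a large component $L'$, then $L'\subset L$. Append a shortest path in $L$ from $z$ to $L'$, which preserves the invariant. Eventually $V-P$ has no large component.

Trim $P$ to a minimal subpath with this property. If it is one vertex, take any cycle through it. Otherwise, restoring either end creates a large component containing that end. These two components intersect, which gives a path from the last vertex to the first that avoids the interior of $P$. This closes the cycle. ∎

A *network of depth $d$* consists of a subgraph $H$, the *hub*, with a root $r$, and disjoint stores outside $H$. Each store has one arc from $H$ to the beginning of its passage route and one arc from the end of that route to $H$. Regard each store as a single node. We require the following.

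- An out-tree $T^\downarrow$ from $r$ and an in-tree $T^\uparrow$ to $r$ span all nodes. Stores are leaves of both.
- Some arcs outside $T^\uparrow$ are *marked*, and every cycle of $T^\downarrow\cup T^\uparrow$ contains a marked arc.
- Every path of $T^\downarrow$ has at most $d$ marked arcs.

**Lemma 4.** *Let $\mu$ be a nonnegative integer vertex weight of total $W\ge1$, and let $K\ge2$. In polynomial time, one can construct a network of depth $O(K\log(2W))$ whose cores have at most $n/2$ vertices each. The vertices outside the hub and the cores have total weight at most $W/K$.*

*Proof.* Start with the cycle $C$ of Lemma 3 as the hub. Choose $r\in C$, mark the arc leaving $r$, and take both trees along $C$. We process sets in levels, beginning with $V$. The sets of each level are disjoint and strong, and each meets the hub.

**Extending the hub within a set $S$.** Let $H_0$ be the current hub, and call the components of $S-H_0$ the *children* of $S$. While some child is not met by the hub, add an *ear* within $S$. It consists of a shortest path from the hub to that child, a path inside the child, and a shortest path back to the hub. By $(*)$, its inner vertices are distinct. Mark the new arcs that leave $H_0$.

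The new arcs contain no cycle that avoids $H_0$. Such a cycle would lie in one child. It would also contain the whole of the last ear from which it uses an arc. That ear starts in the hub as it then was and visits a child that the hub did not yet meet, a contradiction.

Thus every cycle through a new vertex contains a marked arc. Each new vertex is reached from $H_0$ using exactly one marked arc, and reaches $H_0$ using none. Extend the two trees accordingly.

**Processing $S$.** If $\mu(S-H_0)=0$, discard $S$. Otherwise compute the extension $H^+$. If every component of $S-H^+$ has weight less than $(1-1/K)\mu(S)$, keep the extension and put the children of $S$ in the next level.

In the remaining case, let $X$ be a component of $S-H^+$ of weight at least $(1-1/K)\mu(S)$, and let $S'$ be the child containing it. We undo the extension, build one store, and do nothing more within $S$.

**Building the store.** The extension contains a path $P$ from $H_0$ through $S'$ to $H_0$, with new inner vertices and possibly equal ends. By $(*)$, it meets $S'$ in a subpath $O$. Let $Y$ be the component of $S'-O$ that contains $X$.

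Consider paths between $O$ and $Y$ whose inner vertices lie in $S'-O-Y$. Let $F$ be such a path to $Y$ from the last possible $x\in O$. Let $J$ be such a path from $Y$ to the first possible $y\in O$. Their interiors are disjoint by $(*)$.

If $y\le x$, set $R=J\,O[y,x]\,F$, $\alpha=y$ and $\beta=x$. The inner vertices of $P$ before $\alpha$ and after $\beta$ form the access and exit paths.

If $x<y$, let $P'$ be $P$ with $O[x,y]$ replaced by $F$, a path through $Y$, and $J$. Let $Q$ be a shortest path in $S'$ from
$$(J-Y)\cup\{v\in O:v\ge y\}\quad\text{to}\quad\{v\in O:v\le x\}.$$
We claim that $Q$ avoids $Y\cup(F-x)$. Suppose it contains a vertex $z$ of that set.

- If $Q$ meets $O$ before $z$, the last such vertex reaches $Y$ through $S'-O$. It is therefore at most $x$, so $Q$ would have ended there.
- Otherwise $Q$ starts at an inner vertex of $J$ that reaches $Y$ within $S'-O$, contrary to $(*)$.

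Hence $Q$ meets $P'$ only at its first vertex $\beta$ and its last vertex $\alpha$. Let $R$ follow $P'$ from $Y$ to $\beta$, then $Q$, then $P'$ from $\alpha$ to $Y$. The inner vertices of $P'$ before $\alpha$ and after $\beta$ form the access and exit paths.

In both cases, mark the first arc of $P$ and add it to $T^\downarrow$, and add the last arc of $P$ to $T^\uparrow$. The core lies in $S'$, hence in a component of $V-C$, so it has at most $n/2$ vertices.

**Bounds.** A set two levels below $S$ is a component of $S-H^+$. Weights therefore fall by a factor $1-1/K$ every two levels, and there are $O(K\log(2W))$ levels. Each level adds at most one marked arc to a path of $T^\downarrow$.

A vertex of positive weight outside the hub and the cores lies in $S-Y$ for some set $S$ that received a store. These sets $S$ are disjoint, and $\mu(S-Y)\le\mu(S)/K$. ∎

### 4.3 Algorithm

Some tokens are *active* and have target vertices, which need not be distinct. Let $N$ be the number of vertices at the top-level call, and fix $K=4\lceil\log N\rceil$ for all calls. Consider a call on $n$ vertices and its network.

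**Requests.** A token in the hub is *ascending* or *descending*. An ascending token requests its next node in $T^\uparrow$. A descending token has a destination node and requests the next node toward it in $T^\downarrow$. A store requests its successor in $T^\uparrow$. The following rules apply immediately whenever they can.

- An ascending token on $r$ starts to descend. If it is active, its destination is its target, or the store containing its target. Otherwise it takes the next destination from the list defined below.
- A descending token on its destination in the hub becomes inactive and ascending.
- A token entering a core becomes blue. A token emitted by a store becomes ascending.

**The list.** Partition $T^\uparrow$ into heavy paths by joining each non-leaf node to a child with the most descendants. Each of these paths starts at a leaf, and every route to $r$ meets at most $\lfloor\log n\rfloor+1$ of them. For a heavy path $Q$, let $\|Q\|$ count its vertices, with a store counted at its full size.

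A *wave* has two parts:

1. For each heavy path $Q$, it lists the first node of $Q$ exactly $\|Q\|$ times.
2. It lists every hub vertex once, with children in $T^\downarrow$ before their parents, ending with $r$.

The list consists of $\lfloor\log n\rfloor+3$ waves. Each wave has at most $2n$ entries.

**Algorithm 1: DELIVER**

```
 1  if no token is active, return
 2  μ(v) ← number of active tokens on v + number with target v
 3  build the network of Lemma 4
 4  drop (make inactive) each active token whose position or target
        lies outside the hub and the cores
 5  color all core tokens red; make all hub tokens ascending
 6  while the list is not exhausted:
 7      choose a cycle of requests
 8      spin each store on it until its gate β holds a red token
 9      rotate the cycle, making a passage through each store on it
10      for each core Z with no red token:
11          if at least half of its tokens are active,
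                run DELIVER on Z                      (early call)
12          color its inactive tokens red
13  run DELIVER on all cores in parallel              (final calls)
```

Every node makes one request, so a cycle exists at Line 7. Expanding its stores gives a cycle of the graph. Line 8 terminates by Lemma 2, since Lines 10–12 keep a red token in every core.

### 4.4 Theoretical Analysis

**Lemma 5.** *Algorithm 1 terminates. Every active token either visits its target or is dropped at Line 4 of some call, and no token is active at the end.*

*Proof.* We use induction on $n$. Each rotation at Line 9 moves a descending token across a marked arc. If the network has depth $d$, then at all times
$$\text{number of rotations at Line 9}\ \le\ d\cdot(\text{number of descents started}).\tag{1}$$
A token starts at most one descent while active, so the list is eventually exhausted.

Tokens following a common path cannot overtake each other. This has two consequences.

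*(a) When a wave ends, every token that started descending before its second part has reached its destination.*

Let $e_v$ be the token that receives the hub vertex $v$ in the second part. The token $e_r$ has reached $r$. Suppose $e_p$ has reached $p$, and let $v$ be a child of $p$ in the hub. Since $e_v$ started earlier, it has left $p$ and reached $v$. Thus every $e_v$ has reached $v$.

An earlier token bound for $v$ preceded $e_v$, so it has arrived. An earlier token bound for a store with parent $p$ preceded $e_p$, so it has entered the store.

*(b) Suppose an active token $a$ has not yet descended and lies on a heavy path $Q$ when a wave begins. When the wave ends, $a$ has left $Q$ or started its descent.*

Suppose not. By (a), at least $\|Q\|$ tokens reach the first node $z$ of $Q$ during the wave. If $z$ is a hub vertex, they all ascend behind $a$. This puts $\|Q\|+1$ tokens on $\|Q\|$ vertices, which is impossible.

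If $z$ is a store $B$, at least $\|Q\|$ passages occur. Each passage removes a red token from the core, and no new red tokens appear until the original ones are gone. So $a$ is outside $B$ after the first $|B|$ passages. The remaining passages emit at least $\|Q\|-|B|$ tokens behind $a$. Together with $a$, they do not fit on the hub vertices of $Q$. This proves (b).

By (b), all active tokens have started descending after $\lfloor\log n\rfloor+1$ waves. By (a), they reach their destinations by the end of the next wave. The last wave makes at least $|B|$ passages through every store $B$, which moves any active token on its access path into its core.

An active blue token stays in its core until a recursive call handles it. At each recursive call, all active tokens in the core are blue and have their targets there. The induction hypothesis completes the proof. ∎

**Proposition 1.** *On a strongly connected oriented graph with $N$ vertices and $t$ active tokens, Algorithm 1 brings at least $t/2$ of them to their targets within $O((N+t\log N)\log^3N)$ rounds. It runs in polynomial time.*

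*Proof.* A call with $t'$ active tokens has total weight $2t'$, so it drops at most $2t'/K$ tokens. Each token is active in at most one call at each recursion depth. Sizes halve and cores have at least three vertices, so there are at most $\log N$ depths. At most $2t\log N/K\le t/2$ tokens are dropped, and Lemma 5 applies to the rest.

Next, consider a call on $n$ vertices, excluding its recursive calls. It has $O(n\log N)$ descents, and $d=O(\log^2N)$. By (1), Line 9 takes $O(n\log^3N)$ rounds.

Each coloring at Line 5 or 12 leaves at least half of a core $Z$ red. At least $|Z|/2$ passages therefore occur before the next coloring. By Lemma 2, a store with $p$ passages uses $O((|Z|+p)\log^2N)$ rounds. Every passage ends a descent, so all stores together use $O(n\log^3N)$ rounds. The call itself thus takes at most $\lambda n$ rounds, for some $\lambda=O(\log^3N)$.

We prove by induction that a call with $n$ vertices and $t$ active tokens, including recursion, takes at most
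$$\lambda(2n+4t\log n)$$
rounds. An early call with $n_j$ vertices and $t_j$ active tokens has $n_j\le2t_j$ and $n_j\le n/2$. It takes at most
$$\lambda\bigl(4t_j+4t_j(\log n-1)\bigr)=4\lambda t_j\log n$$
rounds. The final calls run in parallel. If they have $t^*$ active tokens in total, they take at most $\lambda(n+4t^*\log n)$ rounds. Since $t^*+\sum_jt_j\le t$, adding $\lambda n$ proves the claim.

At most $t\log N$ calls have an active token, and each does polynomial work. ∎

### 4.5 Application to Specific Problems

We return to a strongly connected bridgeless digraph $G$ with diameter $D$.

#### 4.5.1 Arbitrary Goals

**Lemma 6.** *For $2\le k\le|V|$, one can find in polynomial time a strongly connected oriented subgraph $G_0$ with between $k$ and $k+2D$ vertices.*

*Proof.* Start with one vertex. While $G_0$ has fewer than $k$ vertices, we find a walk from $G_0$ to $G_0$ whose first and last edges differ. It will have between $1$ and $2D$ inner vertices, all outside $G_0$. Shortening its interior to a path and adding it keeps $G_0$ strongly connected and oriented.

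Fix a breadth-first out-forest from $G_0$. For each outside vertex $v$, let $f(v)$ be the first edge of its forest path. Also fix a shortest path from $v$ back to $G_0$, with last edge $f'(v)$. If $f(v)\ne f'(v)$ for some $v$, concatenate the two paths.

Otherwise $f=f'$. Choose an edge $e$ in the image of $f$, and let $U=f^{-1}(e)$. The edge $e$ joins $U$ to its complement and is not a bridge, so another edge does too. Take an arc $(p,q)$ of that edge. Follow the forest to $p$, then this arc, then the fixed path from $q$, omitting a path if its endpoint $p$ or $q$ already lies in $G_0$. Exactly one end edge of this walk is $e$. ∎

**Theorem 1.** *On a strongly connected bridgeless digraph, for any number of agents and arbitrary goals, a plan of $O(|V|\log^4|V|)$ timesteps that serves all agents can be computed in deterministic polynomial time.*

*Proof.* Apply Lemma 6 with $k=|V|$. Represent empty vertices and served agents by inactive tokens, and apply Proposition 1 repeatedly. The number of unserved agents at least halves each time. There are $O(\log|V|)$ repetitions, and their values of $t$ sum to at most $2|V|$. ∎

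#### 4.5.2 A Bound Independent of the Number of Vertices

When $|V|$ is much larger than $|A|+D$, we run Algorithm 1 only on a small subgraph $G_0$ and release agents from it toward their goals. Released agents must stop where they block no one.

Let $\Phi$ be a breadth-first out-forest from $G_0$. Let $\Phi_v$ be the subtree of all descendants of $v$, including $v$.

**Lemma 7.** *Let $X$ be a set of vertices outside $G_0$. In polynomial time, one can choose disjoint subtrees of the form $\Phi_z$, called lots, and assign at least $|X|/4$ elements of $X$ to lots. Each assigned $g$ receives a lot contained in $\Phi_g$, and no lot receives more elements than it has vertices.*

*Proof.* Let $L$ consist of the elements of $X$ with no other element of $X$ below them. The set $L$ can be assigned by giving each $g$ the lot $\Phi_g$.

Call $U\subseteq X$ *admissible* if it is closed under taking ancestors in $X$ and
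$$2|U\cap\Phi_v|\le|X\cap\Phi_v|\qquad\text{for all }v\in U.$$
An admissible set can also be assigned. Working upward, match each $v\in U$ to an unused element of $(X-U)\cap\Phi_v$. Use as lots the subtrees rooted at the topmost elements of $X-U$, and assign $v$ to the lot containing its partner.

Take an admissible $U$ to which no element can be added. Let $z\notin L$ be a topmost element of $X-U$. Adding $z$ must violate the inequality at a proper ancestor $v\in U$, so
$$|X\cap\Phi_v|\le2|U\cap\Phi_v|+1\le3|U\cap\Phi_v|.$$
The maximal such subtrees $\Phi_v$ are disjoint and cover $X-U-L$. Hence $|X|\le3|U|+|L|$, and the larger of $U$ and $L$ suffices. ∎

**Theorem 2.** *On a strongly connected bridgeless digraph, for any number of agents with distinct goals, a plan of $O(m\log^4m)$ timesteps that serves all agents can be computed in deterministic polynomial time, where $m=|A|+\mathit{diam}(G)$.*

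*Proof.* Take $G_0$ from Lemma 6 with $k=\max(|A|,2)$. It has $O(m)$ vertices. We repeat the following phase until all agents are served.

**Gather.** Number the agents outside $G_0$ by their distances $\delta_1\le\delta_2\le\cdots$ to $G_0$. Agent $i$ waits $i-1$ timesteps and then follows a shortest path to $G_0$.

While it travels, its distance at time $\tau\ge i$ is $\delta_i+i-1-\tau$. These distances are distinct and smaller than those of the waiting agents. Thus there is no conflict, and at most one agent enters $G_0$ per timestep. If its entry vertex is occupied, simultaneously shift the agents along a shortest path in $G_0$ from that vertex to an empty one. Gathering takes at most $m$ timesteps.

**Select.** Select all unserved agents whose goals lie in $G_0$, with their goals as targets. Apply Lemma 7 to the goals of the other unserved agents, and select those whose goals are assigned. The target of such an agent is the root of the tree of $\Phi$ that contains its goal. At least a quarter of the unserved agents are selected.

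**Deliver and release.** Run Proposition 1 on $G_0$ with the selected agents active. Insert an extra timestep before the first round and after every round.

In an extra timestep, each selected agent with an outside goal that stands on its target is released. It claims the first unclaimed vertex of its lot in postorder. It advances one arc toward that vertex in this and every later extra timestep, and stops on arrival. Its route passes through its goal. In $G_0$, its token now represents an empty vertex, so the planned rotations remain legal. Finish with $D$ further extra timesteps.

Agents in one tree are released at different times, so an earlier agent that is still moving is deeper than every later one. An earlier agent that has stopped is not on a later agent's route, because lots are disjoint full subtrees and are filled in postorder. Hence there is no conflict.

A phase with $t$ unserved agents serves at least $t/8$ of them and takes $O((m+t\log m)\log^3m)$ timesteps. There are $O(\log m)$ phases, and their values of $t$ sum to at most $8|A|$. ∎

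#### 4.5.3 Lifelong MAPF and MAPD

**Corollary 1.** *On a strongly connected bridgeless digraph, suppose that goals arrive online and each agent has at most one outstanding goal. Every goal can be visited within $O(|V|\log^4|V|)$ timesteps of its assignment. If the outstanding goals are always distinct, $O(m\log^4m)$ timesteps suffice.*

*Proof.* Repeatedly execute the plan of Theorem 1 or 2 for the goals outstanding when the plan begins. Agents without a goal count as served. Each goal is visited by the end of the first plan that starts after its assignment. ∎

In MAPD, an assigned task is two consecutive goals. The same bounds, under the same conditions, therefore hold from its assignment to its completion.

## 5 Tightness and Comparison with PIBT

**The graph condition.** At full occupancy, a timestep permutes the vertices. An agent crossing a bridge would force another to cross it in the opposite direction, which is prohibited. No algorithm can therefore guarantee reachability at every density on a graph with a bridge.

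**The time bound.** Glue $k$ directed triangles and a directed cycle of length $\ell\ge3$ at one vertex $c$. The diameter is $\ell+1$. Put one agent in each triangle, away from $c$. Give each agent a distinct goal, other than $c$, on a cycle other than its own, and let one goal be the vertex preceding $c$ on the long cycle.

All agents must visit $c$, one at a time, so every plan takes at least $\max(k,\ell-1)$ timesteps. This is $\Omega(m)$ and also $\Omega(|V|)$.

**PIBT.** The product in the guarantee of [1] cannot be removed by a better analysis.

**Proposition 2.** *For odd $n\ge5$, there are an instance with distinct goals on the fully occupied undirected $n$-cycle and a choice of initial priorities for which PIBT needs $\Omega(n^2)$ timesteps to serve all agents, although $n-1$ timesteps suffice.*

*Proof.* Number the vertices modulo $n$, and give the agent starting at $i$ the goal $2i$. Every move rotates the whole cycle. If $\rho$ is the net rotation, agent $i$ is on its goal exactly when $\rho\equiv i$. Rotating $n-1$ times in one direction serves everyone.

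Let $q=\lfloor n/4\rfloor$, and give the highest initial priorities to agents $1,-1,2,-2,\dots,q,-q$, in this order. In PIBT, the first agent in this order that has not yet visited its goal has the highest priority. That agent follows a shortest path [1, Lemma 1]. Since $2q<n/2$, the value $\rho$ moves successively to $1,-1,2,-2,\dots,q,-q$. This takes $1+2+\cdots+2q=\Omega(n^2)$ timesteps. ∎

## 6 Conclusion

On every strongly connected bridgeless digraph, and at every density, agents with distinct goals can all be served in time nearly linear in $|A|+\mathit{diam}(G)$. This class contains every graph covered by the reachability theorem for PIBT.

Two questions remain open. We do not know whether any logarithmic factor is necessary on directed graphs. We also do not know whether a decentralized one-step rule as simple as PIBT can achieve a comparable bound on them.
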